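# Sharp Contrast Thresholds for Residual Stability in Elliptic Interface Problems with Many Round Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for neural interface solvers rest on a stability constant that converts the physics-informed loss into an $L^2$ error. We study the worst case of this constant over $K$ disjoint discs or balls of arbitrary radii in a fixed interior region, with piecewise constant conductivity of contrast at most $\kappa$. In the plane, the constant for the unnormalized $L^2$ residuals has order $K^{1/4}$ if and only if $\kappa<4$. It grows like $e^{\Theta(K)}$ if and only if $\kappa>4$ for matrix conductivities, and if and only if $\kappa>3+2\sqrt2$ for scalar ones. For the training loss of the Domain-Specific Adaptation Network, which averages over each interface separately, the scalar threshold is $2+\sqrt5+2\sqrt{2+\sqrt5}\approx8.35$. At and below these thresholds the growth is polynomial. The exponential examples necessarily contain exponentially small discs. In three dimensions the growth is polynomial at every contrast. Finally, an explicit sampling density on the interfaces gives the constant $O(K^{1/d})$ in dimensions $d=2,3$ at every fixed contrast, and no probability density has a better worst-case order.

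## 1. Introduction

Elliptic interface problems describe conduction in composites, where many inclusions of different sizes lie in a common background. The solution satisfies an elliptic equation in each material, and the materials are coupled through jump and flux conditions.

Physics-informed networks [2] treat these problems by minimizing the squared residuals of all the conditions. The branches of the solution can be represented by separate networks [3] or by one network with an augmented input [4]. Luo, Kang, Yue and Xu [1] proposed the Domain-Specific Adaptation Network (DSAN), whose shared backbone and small adapters are designed for a large number $K$ of interfaces. They proved that the residuals control the $L^2$ error and deduced a bound in terms of approximation, optimization and sampling errors. Other error analyses for a fixed interface geometry appear in [5, 6]. The stability constant in [1] depends on the geometry in an unspecified way, so it remains to decide how well the guarantee can scale with $K$.

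Two lines of regularity theory bear on this question. The first concerns *smooth interfaces*. Li and Vogelius [7] and Li and Nirenberg [8] proved gradient bounds independent of the gaps between inclusions; see also [9]. Their constants depend on the number and curvature of the interfaces.

The second concerns *measurable coefficients* in the plane. Piccinini and Spagnolo [10] found the optimal Hölder exponents, $\kappa^{-1/2}$ for matrices and $\frac4\pi\arctan\kappa^{-1/2}$ for scalars. They are attained by Meyers' example [11] and the checkerboard [10, 12], and equal $1/2$ at $\kappa=4$ and $\kappa=3+2\sqrt2$. The optimal integrability of the gradient follows from Astala's theorem [13, 14, 15], and it is no better for scalar coefficients [16, 17]. These results do not bound fluxes on interfaces.

We connect the two theories and find exactly when the stability constant for $K$ discs is polynomial in $K$, uniformly in their radii and gaps.

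| Loss | Conductivity | Polynomial growth | Growth $e^{\Theta(K)}$ |
|---|---|---|---|
| Unnormalized residuals | matrix | $\kappa\le4$ | $\kappa>4$ |
| Unnormalized residuals | scalar | $\kappa\le\kappa_1\approx5.83$ | $\kappa>\kappa_1$ |
| DSAN training loss | scalar | $\kappa\le\kappa_2\approx8.35$ | $\kappa>\kappa_2$ |

The upper bounds use a trace estimate adapted to the local size of the inclusions, together with the fact that $K$ discs can disturb only $O(K)$ scales. The threshold $\kappa_2$ comes from a one-sided version of the weighted Wirtinger inequality of [10], which we have not found in the literature. The lower bounds imitate singular media by finitely many smooth inclusions.

Section 2 defines the stability constants. Section 3 states the main results, including the three-dimensional case and the optimal sampling density. Section 4 gives the examples, and Section 5 concludes. Proofs are in Appendix A.

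## 2. Methodology

### 2.1. Elliptic Interface Problems

Write $B(x,t)$ for an open ball and $B_t=B(0,t)$. The domain $\Omega\subset\mathbb R^d$ contains inclusions $\Omega_k=B(c_k,r_k)$, $k=1,\dots,K$, with interfaces $\Gamma_k=\partial\Omega_k$. Let $\Gamma=\bigcup_k\Gamma_k$, and let $\Omega_0$ be the background. We consider
$$
-\nabla\cdot(\beta\nabla u)=f\ \text{ in }\Omega\setminus\Gamma,\qquad
[u]=v_k,\quad[\beta\nabla u\cdot n]=w_k\ \text{ on }\Gamma_k,\qquad
u=g\ \text{ on }\partial\Omega .
$$
Normals point outward, and a jump is the inner trace minus the outer trace.

**Assumption 1.** The dimension is $d\in\{2,3\}$, and $\Omega$ is a fixed bounded $C^{1,1}$ domain containing $B_4$. The inclusions lie in $B_1$ and have disjoint closures. On each $\Omega_j$, the coefficient $\beta$ is a constant symmetric matrix with $I\le\beta\le\kappa I$, where $\kappa>1$. The data satisfy $f\in L^2$, $g,v_k\in H^{3/2}$ and $w_k\in H^{1/2}$.

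This is a special case of the setting of [1], and $u$ is piecewise $H^2$. The assumption is in force throughout. Constants $c,C>0$ depend only on $\Omega$, $\kappa$ and any exponents named in the statement.

### 2.2. Physics-Informed Losses and Stability Constants

For a piecewise $H^2$ function $\tilde u$, define the residuals
$$
R=-\nabla\cdot(\beta\nabla\tilde u)-f,\quad R_b=\tilde u-g,\quad J=[\tilde u]-v_k,\quad F=[\beta\nabla\tilde u\cdot n]-w_k .
$$
The residual functional and the population training loss of [1] are
$$
\mathcal J=\int_\Omega R^2+\int_{\partial\Omega}R_b^2+\int_\Gamma(J^2+F^2),
$$
$$
\mathcal L=\frac1{K+1}\sum_{j=0}^K\frac1{|\Omega_j|}\int_{\Omega_j}R^2+\frac1{|\partial\Omega|}\int_{\partial\Omega}R_b^2+\frac1K\sum_{k=1}^K\frac1{|\Gamma_k|}\int_{\Gamma_k}(J^2+F^2).
$$
We have set the four loss weights to one. Other fixed positive weights change only $c$ and $C$.

For a given configuration, let $S$ and $T$ be the smallest constants such that
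$$
\|\tilde u-u\|_{L^2(\Omega)}\le S\,\mathcal J^{1/2},\qquad\|\tilde u-u\|_{L^2(\Omega)}\le T\,\mathcal L^{1/2}
$$
for all $\tilde u$. Thus $S$ is the best constant in [1, Theorem 3.2], and $T$ is the constant through which the total error bound of [1] is derived.

Let $S_K^{\rm mat}$ and $T_K^{\rm mat}$ be the suprema over all configurations with $K$ inclusions satisfying Assumption 1. Let $S_K^{\rm sc}$ and $T_K^{\rm sc}$ be the suprema over those with scalar $\beta$.

## 3. Stability Analysis

### 3.1. Duality and Trace Estimates

For $z\in L^2(\Omega)$, let $\phi=\phi_z\in H_0^1(\Omega)$ solve $-\nabla\cdot(\beta\nabla\phi)=z$. Its flux $q=\beta\nabla\phi\cdot n$ is single-valued on $\Gamma$. In this section $\|z\|_{L^2}=1$. Standard estimates [21], and the fact that $\beta$ is constant outside $B_1$, give
$$
\|\phi\|_{H^1(\Omega)}+\|\phi\|_{L^\infty(\Omega)}+\|q\|_{L^2(\partial\Omega)}\le C. \tag{3.1}
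$$

The usual duality argument identifies both constants.

**Lemma 3.1 (Duality).** We have
$$
S^2=\sup_z\Big\{\int_\Omega\phi^2+\int_{\partial\Omega}q^2+\int_\Gamma(\phi^2+q^2)\Big\},
$$
$$
T^2=\sup_z\Big\{(K+1)\sum_j|\Omega_j|\int_{\Omega_j}\phi^2+|\partial\Omega|\int_{\partial\Omega}q^2+K\sum_k|\Gamma_k|\int_{\Gamma_k}(\phi^2+q^2)\Big\}.
$$
In particular, $T\le C\sqrt K\,S$. Neither constant changes if $\tilde u$ is restricted to tanh DSANs with bottleneck dimension one and one hidden backbone layer, with unrestricted width and weights.

We use the following known results.

**Lemma 3.2 (Known estimates).**

(a) ([7, 8]; see [9] for a local formulation.) Suppose that $\nabla\cdot(\beta\nabla h)=0$ in $B(x,t)$ and that every inclusion meeting this ball has radius at least $t$. There are then at most $3^d$ such inclusions, and
$$
\sup_{B(x,t/2)}|\nabla h|^2\le Ct^{-d}\int_{B(x,t)}|\nabla h|^2 .
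$$

(b) ([13, 14, 15].) Let $d=2$ and $0<\gamma<\kappa^{-1/2}$. If $B(x,t)\subset\Omega$ and $G\subset B(x,t/2)$ is measurable, then
$$
\int_G|\nabla\phi|^2\le C\big(|G|/t^2\big)^\gamma\int_{B(x,t)}\big(|\nabla\phi|^2+t^2z^2\big).
$$
This is Hölder's inequality applied to the interior $W^{1,p}$ estimate for $2<p<2\sqrt\kappa/(\sqrt\kappa-1)$.

(c) (De Giorgi–Nash [21].) If $d=3$, there is $\epsilon=\epsilon(\kappa)\in(0,1)$ such that $\int_{B(x,t)}|\nabla\phi|^2\le Ct^{1+\epsilon}$ for $x\in B_1$ and $t\le1$.

(d) ([17].) If $d=2$, there are a measurable $\sigma:B_1\to\{1,4\}$ and $h\in H^1(B_1)$ with $\nabla\cdot(\sigma\nabla h)=0$ and $\nabla h\notin L^4(B_{1/2})$.

To apply (a) to arbitrary radii, we use an analogue of the local feature size from mesh generation [18]:
$$
\rho(x)=\min_k\big(r_k+|x-c_k|\big).
$$
This function is 1-Lipschitz, and
$$
\{\rho<t\}\subset\bigcup_kB(c_k,t). \tag{3.2}
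$$
Put $W=1+|\nabla\phi|^2$. For $\Sigma\subset\Gamma$, let $N(\Sigma)=\bigcup_{x\in\Sigma}B(x,\rho(x)/3)$, which is contained in $B_2$.

**Lemma 3.3 (Uniform trace estimate).** For measurable $\Sigma\subset\Gamma$ and $0\le s\le1$,
$$
\int_\Sigma\rho^{1-s}(\phi^2+q^2)\le C+C\int_{N(\Sigma)}\rho^{-s}W,
\qquad
\int_\Gamma\rho^{s-1}\le C\int_{B_2}\rho^{s-2}.
$$

Taking $s=1$ gives
$$
S^2\le C+C\sup_z\int_{B_2}\frac W\rho. \tag{3.3}
$$
In particular, $S^2\le C/\min_kr_k$. Exponential growth in $K$ therefore requires exponentially small inclusions.

### 3.2. Energy Concentration in the Plane

By (3.3), stability depends on how fast energy can concentrate at a point. Define
$$
\alpha_\kappa=\frac4\pi\arctan\kappa^{-1/2},\qquad
\kappa_1=3+2\sqrt2,\qquad
\kappa_2=2+\sqrt5+2\sqrt{2+\sqrt5}.
$$
Then $\alpha_\kappa\ge1/2$ exactly when $\kappa\le\kappa_1$.

**Lemma 3.4 (Weighted Wirtinger inequalities).** For measurable $a:\mathbb R/2\pi\mathbb Z\to[1,\kappa]$, let $\alpha(a)$ be the least $\alpha>0$ for which $-(aV')'=\alpha^2aV$ has a nonzero $2\pi$-periodic solution.

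(a) We always have $\alpha(a)\ge\alpha_\kappa$.

(b) If $\kappa\le\kappa_2$ and $a$ is constant on a half circle, then $\alpha(a)\ge1/2$.

(c) If $\kappa>\kappa_2$, there is a step function $a$ with values in $\{1,\kappa\}$, equal to $1$ on $(-\pi/2,\pi/2)$, such that $\alpha(a)<1/2$.

Part (a) is due to [10]. Parts (b) and (c) describe a point on a large interface, which smaller inclusions can approach from one side only.

**Lemma 3.5 (Energy concentration).** Let $d=2$, and set $P(x)=\int_{B_2}W(y)|x-y|^{-1}\,dy$ for $x\in\overline B_1$.

(a) We always have $P(x)\le e^{CK}$.

(b) If $\kappa\le4$, or if $\beta$ is scalar and $\kappa\le\kappa_1$, then $P(x)\le CK$.

(c) If $\beta$ is scalar, $\kappa\le\kappa_2$ and $x\in\Gamma_k$, then $P(x)\le CK/r_k$.

### 3.3. Contrast Thresholds

These estimates and the examples of Section 4 give the main results.

**Theorem 3.6 (Residual functional).** Let $d=2$.

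(a) If $\kappa<4$, then $cK^{1/4}\le S_K^{\rm sc}\le S_K^{\rm mat}\le CK^{1/4}$. If $\kappa\ge4$, then $S_K^{\rm sc}/K^{1/4}\to\infty$.

(b) If $\kappa\le4$, then $S_K^{\rm mat}\le CK$. If $\kappa>4$, then $ce^{cK}\le S_K^{\rm mat}\le e^{CK}$.

(c) If $\kappa\le\kappa_1$, then $S_K^{\rm sc}\le CK$. If $\kappa>\kappa_1$, then $ce^{cK}\le S_K^{\rm sc}\le e^{CK}$.

The training loss gives more weight to small interfaces. This delays the transition but does not remove it.

**Theorem 3.7 (Training loss).** Let $d=2$. If $\kappa\le\kappa_2$, then $T_K^{\rm sc}\le CK^2$. If $\kappa>\kappa_2$, then
$$
ce^{cK}\le T_K^{\rm sc}\le e^{CK}.
$$
The lower bound already holds for discs of conductivity $1$ in a background of conductivity $\kappa$.

By Lemma 3.1, above $\kappa_2$ there are configurations and DSANs whose error exceeds $ce^{cK}\mathcal L^{1/2}$. Balls in three dimensions behave differently.

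**Theorem 3.8 (Three dimensions).** Let $d=3$. There is $\delta=\delta(\kappa)>0$ such that, for every $\alpha'>\alpha_\kappa$,
$$
c\max\{K^{1/6},K^{1/2-\alpha'}\}\le S_K^{\rm sc}\le S_K^{\rm mat}\le CK^{1/2-\delta},
\qquad T_K^{\rm mat}\le CK^{1-\delta}.
$$

Since $\alpha_\kappa\to0$ as $\kappa\to\infty$, the least exponent that bounds the growth of $S_K^{\rm sc}$ at every contrast is $1/2$.

### 3.4. Optimal Interface Sampling

The exponential growth can be removed by changing the distribution of the interface points. For a probability density $p$ on $\Gamma$, let
$$
\mathcal L_p=\int_\Omega R^2+\int_{\partial\Omega}R_b^2+\int_\Gamma(J^2+F^2)\,p,
$$
and let $T_p$ be the corresponding stability constant.

**Theorem 3.9 (Optimal density).** Take $s=\kappa^{-1/2}$ if $d=2$, and $s=0$ if $d=3$. The density $p\propto\rho^{s-1}$ satisfies $T_p\le CK^{1/d}$ for every configuration. Conversely, for each $K$ there is a scalar configuration on which $T_p\ge cK^{1/d}$ for every probability density $p$.

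## 4. Examples

### 4.1. Setup

The first lemma allows us to work with local solutions.

**Lemma 4.1 (Localization).** Let $0<s\le1$, and let $h\in H^1(B_{2s})$ solve $\nabla\cdot(\beta\nabla h)=0$. There is a source with $\|z\|_{L^2}\le C_s\|h\|_{H^1(B_{2s})}$ such that $\phi_z=h$ in $B_s$. The constant $C_s$ depends only on $s$ and $\kappa$.

If $h$ solves the homogeneous equation in $\Omega_k$ and has flux $q$, then
$$
\int_{\Gamma_k}q^2\ge\frac c{r_k}\int_{\Omega_k}|\nabla h|^2. \tag{4.1}
$$
This follows by testing with $h$ minus its mean and using the trace and Poincaré inequalities.

### 4.2. Examples 1–4: Cascades of Inclusions

Let $(r,\theta)$ be polar coordinates in the $(x_1,x_2)$ plane. Each model coefficient $a$ below has a solution $h_*=r^\alpha V(\theta)$.

| Example | $d$ | Model coefficient $a$ | Exponent $\alpha$ |
|---|---|---|---|
| 1 | 2 | $\kappa\,e_r\otimes e_r+e_\theta\otimes e_\theta$ [11] | $\kappa^{-1/2}$ |
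| 2 | 2 | $1$ where $x_1x_2>0$, and $\kappa$ elsewhere [10, 12] | $\alpha_\kappa$ |
| 3 | 2 | the step function of Lemma 3.4(c), for $\kappa>\kappa_2$ | $\alpha(a)<1/2$ |
| 4 | 3 | as in Example 2, independent of $x_3$ | $\alpha_\kappa$ |

We need the singularity to survive an approximation whose accuracy is the same at every scale. The next lemma ensures this. Propagating a doubling inequality by compactness is a known technique; see, for example, [19].

**Lemma 4.2 (Persistence).** Fix one of the models. Let $\alpha'>0$ differ from the degrees of all its homogeneous solutions, and put $\lambda=2^{-(d-2+2\alpha')}$. There are $\eta_0,c>0$ with the following property.

Let $\beta$ be measurable and symmetric, with $I\le\beta\le\kappa I$ and $\int_{B_1}|\beta-a|\le\eta_0$. Let $h\in H^1(B_1)$ solve $\nabla\cdot(\beta\nabla h)=0$, and write $E(s)=\int_{B_s}\beta\nabla h\cdot\nabla h$. If $E(1/2)\ge\lambda E(1)$, then
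$$
E(1/4)\ge\lambda E(1/2)\qquad\text{and}\qquad\int_G|\nabla h|^2\ge cE(1)
$$
for every measurable $G\subset B_{1/2}$ with $|G|\ge|B_{1/2}|/4$.

**Proposition 4.3 (Cascades).** Fix one of the models and $\alpha'>\alpha$. For every sufficiently small dyadic $t$, there are a configuration and a source with $\|z\|_{L^2}=1$ such that
$$
\int_\Gamma q^2\ge c\,t^{2\alpha'-1}.
$$
The number of inclusions can be any $K\ge C\log(1/t)$ if $d=2$, and any $K\ge C/t$ if $d=3$. In Examples 2–4, the inclusions have conductivity $1$ and the background has conductivity $\kappa$. In Example 3, the bound holds with $\Gamma$ replaced by one interface $\Gamma_1$ of radius $1/2$.

### 4.3. Example 5: Scalar Contrast Four

Between the contrasts $4$ and $\kappa_1$, the scalar constant is polynomial but exceeds $K^{1/4}$. The reason is that many small interfaces can detect the $L^4$ norm of the gradient.

**Proposition 4.4.** If $d=2$ and $\kappa\ge4$, then $S_K^{\rm sc}/K^{1/4}\to\infty$.

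## 5. Conclusions

For round inclusions, the residual stability estimate of [1] holds with a constant independent of all radii and gaps. In the plane, this constant changes from polynomial to exponential in $K$ at an explicit contrast, which depends on the conductivity class and on the normalization of the loss. In three dimensions it is always polynomial. Sampling according to the local size of the inclusions gives the optimal order $K^{1/d}$ in both dimensions.

These are worst-case statements about the loss, and they do not predict which network an optimizer will find. We have not determined the exact exponent of $S_K^{\rm sc}$ for $4\le\kappa\le\kappa_1$, the exponent of $T_K^{\rm sc}$ for $\kappa\le\kappa_2$, or the threshold for $T_K^{\rm mat}$.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Green's formula on each subdomain gives
$$
\int_\Omega(\tilde u-u)z=\int_\Omega R\phi-\int_{\partial\Omega}R_bq+\int_\Gamma(F\phi-Jq). \tag{A.1}
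$$
By piecewise $H^2$ regularity [1, Lemma 3.1], every smooth quadruple $(R,R_b,J,F)$ is the residual of some $\tilde u$. The residuals are therefore dense in the product of the $L^2$ spaces. The weighted Cauchy–Schwarz inequality is thus sharp in (A.1), which gives both formulas.

By [20, Theorem 4.1], there are a tanh layer $\mathbf h$ and functions $\mathbf a_j\cdot\mathbf h+b_j$ that approximate the branches of $\tilde u$ arbitrarily well in $H^2(\Omega_j)$. Fix a nonzero output vector $\mathbf o$. An adapter with bottleneck dimension one can produce the branch
$$
\mathbf o\cdot\mathbf h+\varepsilon^{-1}\tanh\big(\varepsilon(\mathbf a_j-\mathbf o)\cdot\mathbf h\big)+b_j .
$$
This tends to $\mathbf a_j\cdot\mathbf h+b_j$ in $C^2(\overline\Omega)$ as $\varepsilon\to0$. The error and both losses are continuous in the piecewise $H^2$ norm, so the last assertion follows. ∎

### A.2. Proof of Lemma 3.3

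By density we may take $z$ bounded. Fix $x\in\Gamma$, and put $t=\rho(x)/3$ and $B=B(x,t)$. If $\Omega_k$ meets $B$, then $3t\le2r_k+t$, so $r_k\ge t$. Lemma 3.2(a) therefore applies on every ball contained in $B$. Since at most $3^d$ spheres meet $B$,
$$
|\Gamma\cap B\cap B(y,\ell)|\le C\ell^{d-1}\qquad\text{for all }y,\ell. \tag{A.2}
$$

Write $\phi=h+w$, where $w\in H_0^1(B)$ has source $z$. Then $\|\nabla h\|_{L^2(B)}\le C\|\nabla\phi\|_{L^2(B)}$, and Lemma 3.2(a) gives
$$
\int_{\Gamma\cap\frac12B}|\nabla h|^2\le Ct^{-1}\int_B|\nabla\phi|^2 .
$$
Gradients on $\Gamma$ are taken from inside the inclusions.

For $y\in\Gamma\cap\frac12B$, put $\ell_j=2^{1-j}t$, $j\ge0$. Let $w_j\in H^1_0(B)$ have as its source the restriction of $z$ to $B(y,\ell_j)\setminus B(y,\ell_j/2)$. For the fixed configuration, piecewise $C^1$ regularity for sources in $L^4$ gives $\nabla w(y)=\sum_j\nabla w_j(y)$.

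Use Hölder's inequality and the embedding of $H^1_0$ in $L^8$ for $d=2$, or in $L^4$ for $d=3$. The energy estimate then reads
$$
\|\nabla w_j\|_{L^2(B)}\le C\ell_j^{3/4}t^{1/4}\|z\|_{L^2(B\cap B(y,\ell_j))}.
$$
The function $w_j$ has no source in $B(y,\ell_j/4)\subset B$. Lemma 3.2(a) yields
$$
|\nabla w(y)|\le Ct^{1/4}\sum_j\ell_j^{3/4-d/2}\|z\|_{L^2(B\cap B(y,\ell_j))}.
$$
By Fubini's theorem and (A.2), the $j$th term of the sum has $L^2(\Gamma\cap\frac12B)$ norm at most $C\ell_j^{1/4}\|z\|_{L^2(B)}$. Summing and using (3.1), we obtain
$$
\int_{\Gamma\cap\frac12B}(\phi^2+q^2)\le Ct^{-1}\int_BW+Ct\int_Bz^2. \tag{A.3}
$$

By the Vitali covering lemma, choose $x_i\in\Sigma$ so that the balls $B(x_i,\rho(x_i)/30)$ are disjoint and the balls $B(x_i,\rho(x_i)/6)$ cover $\Sigma$. On $B(x_i,\rho(x_i)/3)$, the function $\rho$ is comparable to $\rho(x_i)$, so these larger balls have bounded overlap. Multiplying (A.3) by $t^{1-s}$ and summing proves the first estimate. The second follows by summing $t^{s-1}|\Gamma\cap B|\le Ct^{s-2}|B|$. ∎

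### A.3. Proof of Lemma 3.4

Put $\mu=\sqrt\kappa$, $b=a/\mu\in[\mu^{-1},\mu]$ and $A=\arctan\mu^{-1}$. For a nonzero solution $V$, let $\vartheta$ be a continuous argument of $bV'+i\alpha V$. Then
$$
\vartheta'=\alpha f_b(\vartheta),\qquad f_b(\vartheta)=b^{-1}\cos^2\vartheta+b\sin^2\vartheta .
$$
Convexity in $b$ gives $f_b\le f_*:=\max\{f_{1/\mu},f_\mu\}$. The function $f_*$ is even and $\pi/2$-periodic, and it equals $f_{1/\mu}$ on $[0,\pi/4]$. For constant $b$, a primitive of $1/f_b$ is $\arctan(b\tan\vartheta)$. Hence
$$
\int_0^{\pi/4}\frac{d\vartheta}{f_*}=A,\qquad\int_0^{2\pi}\frac{d\vartheta}{f_*}=8A .
$$

**(a)** For a periodic solution, $\vartheta$ increases by at least $2\pi$ around the circle. Thus $2\pi\alpha\ge8A$.

**(b)** For $0\le\omega\le\pi/2$, define
$$
H(\omega)=\int_0^{\arctan(\mu\tan\omega)}\frac{d\vartheta}{f_*}.
$$
Its derivative is $\min\{1,f_{1/\mu}/f_\mu\}$, evaluated at the upper limit. This is nonincreasing, so $H$ is concave. The symmetries of $f_*$ give
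$$
H(\pi/4)=2A-\arctan\kappa^{-1}.
$$

Suppose that $\alpha<1/2$. Let $b$ denote the constant value on the half circle, and let $\Theta$ be the interval traversed there by $\vartheta$. Then $\int_\Theta1/f_b=\pi\alpha<\pi/2$.

Enlarge $\Theta$ to a closed interval on which this integral equals $\pi/2$. The enlarged interval contains a multiple of $\pi/2$. Since $f_b(\vartheta+\pi/2)=f_{1/b}(\vartheta)$, we may take that multiple to be zero. Its endpoints are then $-\arctan(b^{-1}\tan\omega_1)$ and $\arctan(b^{-1}\tan\omega_2)$, where $\omega_i\ge0$ and $\omega_1+\omega_2=\pi/2$. As $b^{-1}\le\mu$,
$$
\int_\Theta\frac{d\vartheta}{f_*}\le H(\omega_1)+H(\omega_2)\le2H(\pi/4).
$$
The other half circle must supply the remaining phase, so
$$
\pi\alpha\ge8A-2H(\pi/4)=2\big(2\arctan\kappa^{-1/2}+\arctan\kappa^{-1}\big). \tag{A.4}
$$

The right side decreases in $\kappa$. By the addition formula for the tangent, it equals $\pi/2$ exactly when $(\mu-\mu^{-1})^2=2(\mu+\mu^{-1})$. This means $\mu+\mu^{-1}=1+\sqrt5$, or $\kappa=\kappa_2$. For $\kappa\le\kappa_2$, inequality (A.4) therefore contradicts $\alpha<1/2$.

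**(c)** If $\kappa>\kappa_2$, the intermediate value theorem gives $\alpha\in(0,1/2)$ with
$$
\pi\alpha/2+H(\pi\alpha/2)=4A .
$$
Start from $\vartheta(0)=0$ and use $b=1/\mu$ on $[0,\pi/2]$. On $[\pi/2,\pi]$, solve $\vartheta'=\alpha f_*(\vartheta)$ and choose $b\in\{1/\mu,\mu\}$ so that $f_b(\vartheta)=f_*(\vartheta)$. This defines a step function.

The choice of $\alpha$ gives $\int_0^{\vartheta(\pi)}1/f_*=4A$, so $\vartheta(\pi)=\pi$. The corresponding $V$ vanishes at $0$ and $\pi$. Extending $b$ evenly and $V$ oddly gives a $2\pi$-periodic solution. ∎

### A.4. Proof of Lemma 3.5

Put $E(t)=\int_{B(x,t)}\beta\nabla\phi\cdot\nabla\phi$ and $m(t)=(E(t)/t)^{1/2}$. Let $t_0=1$ in cases (a) and (b), and $t_0=r_k$ in case (c). By (3.1),
$$
P(x)\le\frac C{t_0}+C\int_0^{t_0}m(t)^2\,\frac{dt}t. \tag{A.5}
$$

*Step 1: decay at most scales.* We count exceptional scales, in the spirit of [22]. Call $t\le1$ good if $\sum_{r_i<t}r_i^2\le\eta t^2$, and bad otherwise.

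At a good scale, give all inclusions with $r_i<t$ the background conductivity. Let $h$ solve the resulting homogeneous equation in $B(x,t/2)$, with boundary values $\phi$. The coefficient has changed on a set of area at most $\pi\eta t^2$. The energy estimate and Lemma 3.2(b), with $\gamma=\frac12\kappa^{-1/2}$, give
$$
\|\nabla h\|_{L^2}\le CE(t)^{1/2},\qquad\|\nabla(\phi-h)\|_{L^2}\le C\eta^{\gamma/2}E(t)^{1/2}+Ct .
$$
Applying Lemma 3.2(a) to $h$, we obtain, for $\tau\le1/16$,
$$
m(\tau t)\le C\big(\tau^{1/2}+\tau^{-1/2}\eta^{\gamma/2}\big)m(t)+C\tau^{-1/2}t^{1/2}.
$$
Fix first $\tau$ and then $\eta$ so that the coefficient of $m(t)$ is at most $1/2$.

Let $t_j=\tau^jt_0$. The number $n_b$ of bad indices satisfies
$$
n_b\le\sum_j\sum_{r_i<t_j}\frac{r_i^2}{\eta t_j^2}\le\frac K{\eta(1-\tau^2)}\le CK .
$$
At a bad index we always have $m(t_{j+1})\le\tau^{-1/2}m(t_j)$.

*Step 2: almost monotonicity in cases (b) and (c).* We follow [10]. For almost every $t$ and every constant $\bar\phi$,
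$$
E(t)=\int_{\partial B(x,t)}(\phi-\bar\phi)\,\beta\nabla\phi\cdot n+\int_{B(x,t)}z(\phi-\bar\phi).
$$
Take $\bar\phi$ to be the mean on the circle, weighted by $\beta$ in the scalar cases. By the trace and Poincaré inequalities, the last term is at most $CtE(t)^{1/2}$.

For scalar $\beta$, the first term is at most $tE'(t)/(2\alpha(a))$, where $a(\theta)=\beta(x+te^{i\theta})$. In case (b), Lemma 3.4(a) gives $2\alpha(a)\ge1$.

In case (c), $a$ is constant on an arc of length $2\arccos(t/(2r_k))$. A piecewise linear change of angle, with bi-Lipschitz constant $1+Ct/r_k$, takes this arc to a half circle. The Rayleigh quotient and Lemma 3.4(b) then give $2\alpha(a)\ge(1+Ct/r_k)^{-1}$.

For matrix $\beta$, write $\phi_{\rm tan}$ for the tangential derivative. Then
$$
\beta\nabla\phi\cdot\nabla\phi=\frac{(\beta\nabla\phi\cdot n)^2+(\det\beta)\,\phi_{\rm tan}^2}{\beta n\cdot n}\ge\kappa^{-1}(\beta\nabla\phi\cdot n)^2+\phi_{\rm tan}^2 .
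$$
The ordinary Wirtinger inequality bounds the first term by $\frac12\sqrt\kappa\,tE'(t)$, which is at most $tE'(t)$ when $\kappa\le4$.

In all these cases, $E\le(1+Ct/t_0)\,tE'+CtE^{1/2}$ for almost every $t\le t_0$. Hence $m'\ge-Cm/t_0-Ct^{-1/2}$ wherever $m>0$. Gronwall's inequality gives
$$
m(t_{j+1})\le e^{C\tau^j}\big(m(t_j)+Ct_j^{1/2}\big).
$$

*Step 3: summation.* We have shown that $m(t_{j+1})\le\nu_j\big(m(t_j)+C_1t_j^{1/2}\big)$, where $\nu_j=1/2$ at good indices. At bad indices, $\nu_j=\tau^{-1/2}$ in case (a), and $\nu_j=e^{C\tau^j}$ in cases (b) and (c).

Set $M_j=m(t_j)+2C_1t_j^{1/2}$. Since $\tau\le1/16$ and $\nu_j\ge1/2$, we have $M_{j+1}\le\nu_jM_j$. Also $M_0^2\le C/t_0$. Therefore
$$
\sum_jM_j^2\le\frac C{t_0}\,(n_b+2)\prod_{j\text{ bad}}\nu_j^2 .
$$
The product is at most $e^{CK}$ in case (a) and at most $C$ otherwise. The integral in (A.5) is at most $C\sum_jM_j^2$, which proves the lemma. ∎

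### A.5. Proof of Lemma 4.1

Let $U=B_{2s}\setminus\overline B_s$. Choose a smooth cutoff $\zeta$ supported in $B_{5s/3}$ and equal to one on $B_{4s/3}$. Suppose that $\psi\in H_0^1(\Omega)$ solves the homogeneous equation in $U$. The equation for $h$ and Caccioppoli's inequality give
$$
\Big|\int\beta\nabla(\zeta h)\cdot\nabla\psi\Big|
=\Big|\int\beta\nabla\zeta\cdot(h\nabla\psi-\psi\nabla h)\Big|
\le C_s\|h\|_{H^1}\|\psi\|_{L^2(U)} .
$$
By the Riesz representation theorem, there is $z\in L^2(U)$ with the required norm such that $\int z\psi=\int\beta\nabla(\zeta h)\cdot\nabla\psi$ for all these $\psi$. Taking $\psi=\phi_y$ with $y\in L^2(B_s)$ gives $\int y\phi_z=\int yh$. Hence $\phi_z=h$ in $B_s$. ∎

### A.6. Proof of Lemma 4.2

Suppose that the assertion fails with $\eta_0=c=1/n$, for some $\beta_n$, $h_n$ and possibly $G_n$. Normalize so that $E_n(1)=1$ and $h_n$ has mean zero. A subsequence converges weakly in $H^1(B_1)$ to a solution $h$ for the coefficient $a$. Caccioppoli's inequality for $h_n-h$ makes the convergence strong in $H^1(B_{1/2})$. The energy of $h$ thus satisfies $E(1)\le1$ and $E(1/2)\ge\lambda$.

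Separation of variables for the model gives $E(s)=\sum_je_js^{d-2+2\alpha_j}$, where $e_j\ge0$ and the $\alpha_j$ form the discrete set of homogeneity degrees. Put $\lambda_j=2^{-(d-2+2\alpha_j)}\ne\lambda$.

If the first conclusion fails along a subsequence, then $E(1/4)\le\lambda E(1/2)$. Consequently,
$$
\sum_je_j(\lambda_j-\lambda)^2=E(1/4)-2\lambda E(1/2)+\lambda^2E(1)\le0 .
$$
All $e_j$ vanish, which contradicts $E(1/2)\ge\lambda$.

If the second conclusion fails along a subsequence, let $\chi\ge0$ be a weak-* limit of the indicators of $G_n$. Then $\chi\ne0$ and $\int\chi|\nabla h|^2=0$, so $\nabla h$ vanishes on a set of positive measure. In Example 1, $h$ is analytic away from the origin. In the other examples it is harmonic in each wedge, and constancy passes across the flat faces by uniqueness for the Cauchy problem. Hence $h$ is constant, again a contradiction. ∎

### A.7. Proof of Proposition 4.3

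Decrease $\alpha'>\alpha$, if necessary, so that Lemma 4.2 applies. Let $Z=\{x_1=x_2=0\}$, which is a point for $d=2$ and a line for $d=3$. Fix a small dyadic $\eta$, independent of $t$, and let $t\le\eta/2$.

*Step 1: the configuration.* For each dyadic $\ell$, tile the shell $\{\ell<\max(|x_1|,|x_2|)<2\ell\}$ by dyadic cubes of side $\ell$. Up to scaling and translation along $Z$, there are twelve cubes. In the interior of each, Vitali's theorem provides finitely many disjoint closed balls as follows.

- In Example 1, the balls cover all but a fraction $\eta$ of the cube, and $a$ oscillates by at most $\eta$ on each. A ball receives the value of $a$ at its center.
- In Examples 2–4, the balls lie in $\{a=1\}$ and cover that part of the cube, up to a fraction $\eta$ of the cube. They receive conductivity $1$.

Use copies of these packings in all cubes contained in $B_1$ with side at least $\eta t$. Give the background the conductivity $\kappa I$. In Example 3, use only the cubes in $\{x_1<0\}$, and add the disc $\Omega_1=B((\frac12,0),\frac12)$ with conductivity $1$.

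There are at most $C_\eta\log(1/t)$ inclusions if $d=2$, and at most $C_\eta/t$ if $d=3$. Any larger number can be reached by adding small inclusions of conductivity $1$ outside $B_{1/2}$.

For $x\in Z$, a cube meeting $B(x,s)$ has side at most $s$ and lies in $B(x,3s)$. It follows that
$$
s^{-d}\int_{B(x,s)}|\beta-a|\le C\eta\qquad(x\in Z\cap B_\eta,\ \ t\le s\le4\eta), \tag{A.6}
$$
with $C$ independent of $\eta$. In Example 3 we have also used that $\{x_1>0\}\setminus\Omega_1$ occupies a fraction $O(s)$ of $B_s$.

*Step 2: concentration.* Let $h$ solve $\nabla\cdot(\beta\nabla h)=0$ in $B_{4\eta}$, with boundary values $h_*$. Write $E(x,s)$ for its energy in $B(x,s)$. In $L^2(B_{4\eta})$,
$$
\|\nabla(h-h_*)\|\le\|(\beta-a)\nabla h_*\|=o(1)\,\|\nabla h_*\|\qquad(\eta\to0),
$$
uniformly in $t$, by (A.6) and the homogeneity of $h_*$.

Halving the radius multiplies the model energy by $2^{-(d-2+2\alpha)}>\lambda$. For small $\eta$, we therefore have $E(x,\eta/2)\ge\lambda E(x,\eta)$ and $E(x,\eta)\ge c_\eta$ for all $x\in Z\cap B_\eta$. Fix such an $\eta$ with $C\eta\le\eta_0$. Repeated use of Lemma 4.2 gives
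$$
\int_G|\nabla h|^2\ge cE(x,t)\ge c\,t^{d-2+2\alpha'} \tag{A.7}
$$
whenever $G$ fills at least a quarter of $B(x,t/2)$. By Lemma 4.1, $h=\phi_z$ in $B_{2\eta}$ for a source with $\|z\|_{L^2}\le C$.

*Step 3: the flux.* In Examples 1, 2 and 4, the inclusions fill at least a quarter of $B(x,t/2)$, provided $\eta$ was chosen small. Those that meet this ball have radius at most $t$ and lie in $B(x,3t/2)$. By (4.1) and (A.7), they contribute at least $ct^{d-3+2\alpha'}$ to $\int_\Gamma q^2$. For $d=2$, this is the claim. For $d=3$, sum over $c/t$ points of $Z\cap B_\eta$ spaced $3t$ apart.

In Example 3, apply (A.7) with $G=\Omega_1\cap B_{t/2}$. Write $\phi_z=h_1+w$ in $\Omega_1$, with $h_1$ harmonic and $\|w\|_{H^2(\Omega_1)}\le C$. The integrals of $|\nabla h_1|^2$ over circles concentric with $\Omega_1$ increase with the radius, and the integral over $\Gamma_1$ equals $2\int_{\Gamma_1}(\partial_nh_1)^2$. The set $G$ lies within distance $t$ of $\Gamma_1$, and $\nabla w$ is bounded in $L^4$. Therefore
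$$
c\,t^{2\alpha'}\le\int_G|\nabla\phi_z|^2\le Ct\Big(1+\int_{\Gamma_1}q^2\Big).
$$
We may assume $\alpha'<1/2$ in this example, so the claim follows for small $t$. Normalizing $z$ completes the proof in all cases. ∎

### A.8. Proof of Proposition 4.4

Take $\sigma$ and $h$ from Lemma 3.2(d). Choose $\sigma_0\in\{1,4\}$ such that $\nabla h\notin L^4(B_{1/2}\cap\{\sigma=\sigma_0\})$. Approximate the other phase in measure by finite unions of disjoint closed discs. This gives configurations $\beta_n\to\sigma$ in $L^1(B_1)$ with background $\sigma_0$.

The corresponding solutions $h_n$ with boundary values $h$ converge to $h$ in $H^1(B_1)$. By Fatou's lemma, the integral of $|\nabla h_n|^4$ over the background part of $B_{1/2}$ tends to infinity. For a suitable $n$, we can therefore choose finitely many disjoint closed squares $Q_i$ in that set, with sides $\ell_i$, such that $|\nabla h_n|\ge m_i>0$ on $Q_i$ and
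$$
\Lambda=\sum_im_i^4\ell_i^2
$$
is as large as we wish.

For large $K$, put $n_i=\lfloor m_i^2\ell_i\sqrt{K/(2\Lambda)}\rfloor$. Place in $Q_i$ a lattice of $n_i^2$ discs of radius $\ell_i/(3n_i)$ and conductivity $\sigma_0$. This adds at most $K/2$ inclusions and does not change $h_n$. Add further discs of conductivity $\sigma_0$ to reach exactly $K$. By (4.1),
$$
\int_{\Gamma\cap B_{1/2}}q^2\ge c\sum_in_i\ell_im_i^2\ge c\sqrt{K\Lambda}.
$$
Lemmas 4.1 and 3.1 give $\liminf_K(S_K^{\rm sc})^2/\sqrt K\ge c\sqrt\Lambda$. The constant $c$ is independent of $\Lambda$, because the $h_n$ are bounded in $H^1$. ∎

### A.9. Proofs of Theorems 3.6–3.9

*Two preliminary estimates.* For $d=2$, Lemma 3.2(b) and (3.2) give $\int_{B_2\cap\{\rho<t\}}W\le C\min\{1,Kt^2\}^\gamma$ for every $0<\gamma<\kappa^{-1/2}$. Integrating against $s\,t^{-s-1}dt$ yields
$$
\int_{B_2}\rho^{-s}W\le CK^{s/2}\qquad(0<s<2\kappa^{-1/2}). \tag{A.8}
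$$

Next take $\beta=I$ and $h=x_1$, and place $K$ disjoint balls of radius $cK^{-1/d}$ in $B_{1/2}$. Lemma 4.1 gives a unit source with
$$
\int_\Gamma|q|\ge cK^{1/d},\qquad\int_\Gamma q^2\ge cK^{1/d}. \tag{A.9}
$$

*Theorem 3.6.* If $\kappa<4$, then (A.8) applies with $s=1$. Together with (3.3), (A.9) and Proposition 4.4, this proves (a).

Since $1/\rho(y)\le\sum_k|y-c_k|^{-1}$, estimate (3.3) gives $S^2\le C+C\sup_z\sum_kP(c_k)$. Lemma 3.5 then gives all upper bounds in (b) and (c).

For the lower bounds, use Example 1 when $\kappa>4$ and Example 2 when $\kappa>\kappa_1$. In both cases we can take $\alpha<\alpha'<1/2$. For large $K$, Proposition 4.3 applies with some $t\le e^{-cK}$, and Lemma 3.1 gives the claim. The remaining values of $K$ are absorbed into $c$.

*Theorem 3.7.* Let $\kappa\le\kappa_2$, and fix $k$. For each $j$, let $x_j$ be a point of $\Gamma_k$ nearest to $c_j$.

If $y\in N(\Gamma_k)$, then $\operatorname{dist}(y,\Gamma_k)\le\rho(y)/2$. For an index $j$ attaining the minimum in $\rho(y)$, it follows that
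$$
|y-x_j|\le2|y-c_j|+\rho(y)/2\le3\rho(y).
$$
Lemmas 3.3 and 3.5(c) now give
$$
\int_{\Gamma_k}(\phi^2+q^2)\le C+C\sum_jP(x_j)\le\frac{CK^2}{r_k}.
$$
By Lemma 3.1, $T^2\le CK^4$.

For $\kappa>\kappa_2$, the upper bound follows from $T\le C\sqrt K\,S$. The lower bound follows from $T^2\ge K|\Gamma_1|\int_{\Gamma_1}q^2$ and Example 3, with $\alpha'<1/2$ and $t\le e^{-cK}$.

*Theorem 3.8.* By Lemma 3.2(c), (3.2) and (3.3),
$$
S^2\le C+C\int_0^\infty\min\{1,Kt^{1+\epsilon}\}\,\frac{dt}{t^2}\le CK^{1/(1+\epsilon)} .
$$
Together with $T\le C\sqrt K\,S$, this gives the upper bounds. The lower bounds follow from (A.9) and from Example 4 with $t$ comparable to $1/K$.

*Theorem 3.9.* Put $Z_s=\int_\Gamma\rho^{s-1}$. Since $0<2-s<d$, Lemma 3.3 and (3.2) give $Z_s\le CK^{(2-s)/d}$. Moreover, $\int_{B_2}\rho^{-s}W\le CK^{s/d}$, by (A.8) if $d=2$ and by (3.1) if $d=3$. From (A.1) and Lemma 3.3,
$$
T_p^2\le C+Z_s\sup_z\int_\Gamma\rho^{1-s}(\phi^2+q^2)\le CK^{2/d}.
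$$

For the converse, use the configuration in (A.9). Choose residuals with $R=R_b=F=0$ and $J$ smooth with $|J|\le1$. Then $\mathcal L_p\le1$ for every $p$. Taking the supremum over $J$ in (A.1) gives $T_p\ge\int_\Gamma|q|\ge cK^{1/d}$. ∎
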